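\documentclass[10pt,aps,prl,amssymb,amsmath,amsfonts,twocolumn]{revtex4-1}

\begin{document}

\title{Protocols immune to loss fluctuations in networks with instantaneous feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent Packet losses near the congestion threshold are intermittent, and a transport protocol may overreact to them. We ask whether a protocol can be immune to this intermittency, i.e., have exactly the stationary distribution of sending rates that it would have under independent losses. We answer the question in a packet-level Markov model without propagation delays, where a source climbs an unbounded ladder of rates and moves down after each loss. On a link with a deep (never emptying) buffer, a protocol is immune over a range of capacities if and only if its back-off obeys one explicit memoryless rule. Any finite set of such sources decouples, on any network, in the limit of large buffers: the stationary law factorizes and is fixed by equations with a unique solution. The losses themselves can remain arbitrarily intermittent. Additive increase with halving at each loss does overreact. On a deep link of large capacity its rate is below $2^{-n}$ of the capacity with probability $2^{-n^2/2+O(n)}$, against at most $2^{-n^2+O(n)}$ under independent losses.
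\end{abstract}

\maketitle

A download that slows to a crawl may have lost only a handful of packets. The slowdown is the work of the transport protocol, which reads a loss as a sign of congestion and cuts the sending rate. Stepanenko, Yurkevich, Constantinou and Lerner \cite{SYCL} found that a buffer near capacity drops packets in groups on a \emph{mesoscopic} time scale, even when the mean loss is negligible. They argued that the transmission control protocol (TCP) overreacts to such groups, and called for protocols that do not. In their calculation the input traffic is prescribed. However, the sources that react to losses are also the ones that cause them. Here we close this loop and ask which protocols, if any, have the same stationary distribution of rates as they would under independent losses. We call such protocols \emph{immune}.

One might expect that there are none, since the losses are correlated with each other and with the past rate of the source. We show that immune protocols exist, and we find all of them within a Markov model with instantaneous feedback, a deep buffer and an unbounded ladder of rates. The back-off need not be gentle, but it must be \emph{memoryless}. Moreover, immunity on one link implies immunity on every network in the large-buffer limit, however heterogeneous the network is. For a single TCP-like source we confirm the overreaction and find its size.

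The stationary window of TCP is well understood when losses are imposed from outside, whether they are independent \cite{Indep} or correlated \cite{Corr}. In a closed loop, sources are known to decouple in mean-field limits with infinitely many flows and a prescribed loss function \cite{MF}. Uniqueness of the resulting equilibrium was proved in Ref.~\cite{GRV} for trees, lines and certain rings. Exact product forms are known for window control without losses \cite{Walton}, for processes with inert drift \cite{Inert}, and for queueing networks with signals \cite{Gnet}. The last of these is closest to our work. If free buffer places are regarded as customers and packets as signals, our product form for unit back-off and deep buffers is of that type. What we add is the classification of protocols, the uniqueness of the equilibrium and its selection by finite buffers on any topology, and the size of the overreaction.

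We consider finitely many links $i$ and sources $s$. Each source has a fixed path, a nonempty sequence of distinct links, and each link lies on some path. The topology is otherwise arbitrary and may contain cycles. The buffer of link $i$ has size $c_i\ge1$ and $y_i$ free places. Service increases $y_i$ by one at rate $r_i>0$ whenever $y_i<c_i$. A packet runs along its path instantly, taking one place in each buffer. If it meets a full buffer, $y_i=0$, it is dropped there and the source learns of this at once. For one link with a constant load close to $r_i$, the diffusion limit is the Fokker--Planck equation of Ref.~\cite{SYCL}. A buffer is \emph{deep} if $c_i=\infty$, so that only its overflow boundary is present.

A source is described by a level $k=0,1,2,\dots$, and a \emph{protocol} by three ingredients. The source sends packets at Poisson rate $\lambda_k$, where $\lambda_0=0$, $\lambda_k>0$ for $k\ge1$, and $\lambda_k\to\infty$. It climbs from $k$ to $k+1$ at rate $\alpha_k$, where $0<\alpha_k\le\bar\alpha<\infty$. After a loss it falls from $k$ to a level $j<k$ with probability $M_{kj}$. We write $\theta\equiv\alpha_0$ and put $M_{0j}=0$.

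The resulting Markov chain does not explode, since levels grow no faster than Poisson processes. It is also irreducible. Any positive $y_i$ can be lowered with no net increase of the others: let a source using link $i$ climb, serve its full upstream buffers once, and send one packet. When all buffers are full, further packets bring all levels to zero, and from there every state is accessible.

We use the following standard facts \cite{Markov} about such a chain with generator $Q$. A positive summable solution of $\mu Q=0$ is, after normalization, the unique stationary distribution. If that distribution exists, the fluxes into and out of any set are equal, and every measure $\mu\ge0$ with $\mu Q\le0$ is a multiple of it. It does exist if some $V\ge0$ has $QV\le-\epsilon<0$ outside a finite set (Foster's criterion). Finally, $QV\le C-g$ with $V,g\ge0$ implies $\langle g\rangle\le C$.

We write distributions over levels as row vectors, with $\Lambda=\mathrm{diag}(\lambda_k)$ and $(fA)_k=\alpha_{k-1}f_{k-1}-\alpha_kf_k$, where $f_{-1}=0$. If packets are lost independently with probability $p$, the drift of $k$ is at most $\bar\alpha-p\lambda_k$. Hence there is a unique stationary law $f^p$, it has a finite mean rate, and
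\begin{equation}\label{indep}
f^pA+p\,f^p\Lambda(M-1)=0 .
\end{equation}
Now let the source feed one deep buffer of capacity $r$. As in Eq.~(4) of Ref.~\cite{SYCL}, we measure the mean loss $p$ by the fraction of time that the buffer is full. The protocol is \emph{immune at capacity $r$} if this closed loop has a stationary distribution in which the level has the law $f^p$. Our first result is the classification.

(I) \emph{A protocol is immune at all capacities in some open interval if and only if $\alpha_k\ge\theta$ for all $k$ and}
\begin{align}\label{rule}
M_{kj}&=h_j\prod_{l=j+1}^{k-1}(1-h_l)\,,& h_l&\equiv\frac{\theta}{\alpha_l}\,.
\end{align}
\emph{It is then immune at every $r>0$, with $p=\theta/(r+\theta)$.}

We call such a protocol \emph{memoryless}: after a loss the source slides down the ladder and stops at rung $l$ with probability $h_l$, regardless of where it started. The rates $\lambda_k$ are not restricted. If all $\alpha_k$ are equal, each loss undoes one climb. For $\lambda_k\propto k$ this \emph{unit back-off} is a Markov version of Mathis's Relentless control \cite{Relentless}. For $\lambda_k=2^k$ ($k\ge1$) it doubles the rate at a climb and halves it at a loss. If $\alpha_k=\alpha>\theta$ for $k\ge1$, the fall is geometric with mean $\alpha/\theta$, truncated at the bottom, and can be as severe as one likes.

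To prove necessity, let $\pi_y$ be the vector of stationary probabilities $\pi(y,k)$, and let $f=\sum_y\pi_y$. The balance equations for $y\ge1$ are
\begin{equation}\label{bulk}
r\pi_{y-1}-\pi_y(r+\Lambda-A)+\pi_{y+1}\Lambda=0 .
\end{equation}
At $y=0$ the first term is replaced by $\pi_0\Lambda M$. Summing over all $y$ gives $fA+\pi_0\Lambda(M-1)=0$. If $f=f^p$, comparison with Eq.~(\ref{indep}) shows that the summable vector $\sigma=(\pi_0-pf)\Lambda$ obeys $\sigma=\sigma M$. Since $M$ moves strictly down, $\|\sigma\|_1=\|\sigma M^n\|_1\le\sum_{k\ge n}|\sigma_k|\to0$. Thus $\pi_0$ and $pf$ agree for $k\ge1$. Both have total mass $p$, so $\pi_0=pf$.

This relation propagates from the boundary to the whole buffer. The tails $G_y=\sum_{y'\ge y}\pi_{y'}$ also solve Eq.~(\ref{bulk}), and so does $\Delta_y=\pi_y-pG_y$, which vanishes at $y=0$ and as $y\to\infty$. Suppose that $\Delta\ne0$. Take the lowest $k$ for which $\Delta_y(k)$ is not identically zero, and a $y\ge1$ that maximizes $|\Delta_y(k)|$. Then Eq.~(\ref{bulk}) gives $r+\lambda_k+\alpha_k\le r+\lambda_k$, which is false. Hence $\Delta=0$ and $\pi_y=p(1-p)^yf$.

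Substitution into Eq.~(\ref{bulk}) gives $fA=f[p\Lambda-rp/(1-p)]$. The component $k=0$ shows that $rp/(1-p)=\theta$, i.e., $p=\theta/(r+\theta)$. Equation (\ref{indep}) therefore splits in two:
\begin{align}
\alpha_{k-1}f_{k-1}&=(\alpha_k-\theta+p\lambda_k)f_k\,,\label{up}\\
f\Lambda M&=(\theta/p)f\,.\label{down}
\end{align}
Put $d_l=(\alpha_l-\theta)/\lambda_l$ for $l\ge1$. Since all $f_k$ are positive, Eq.~(\ref{up}) gives $p+d_l>0$. We fix $j$, divide component $j$ of Eq.~(\ref{down}) by $f_j$, and eliminate $f$ with Eq.~(\ref{up}):
\begin{gather}\label{series}
\sum_{k>j}\frac{b_k}{(p+d_{j+1})\cdots(p+d_k)}=\frac{\theta}{p}\,,\\
b_k\equiv\lambda_kM_{kj}\prod_{l=j+1}^k\frac{\alpha_{l-1}}{\lambda_l}\ge0\,.\notag
\end{gather}

The coefficients $b_k$ do not depend on $p$, and Eq.~(\ref{series}) holds on an open interval of $p$. Let $p_0$ lie in it. On the half-plane $\mathrm{Re}\,p\ge p_0$ each term is bounded in modulus by its value at $p_0$, so the identity extends there by analyticity. Multiply it by $p+d_{j+1}$ and let $p\to+\infty$. Dominated convergence gives $b_{j+1}=\theta$. What remains is an identity of the same form, starting at $k=j+2$, with $\theta d_{j+1}$ in place of $\theta$. By induction,
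\begin{equation}\label{coef}
b_k=\theta\,d_{j+1}\cdots d_{k-1}\,.
\end{equation}
Since $b_{j+2}\ge0$ and $j$ is arbitrary, all $d_l\ge0$. Solving Eq.~(\ref{coef}) for $M_{kj}$ gives the rule (\ref{rule}).

Conversely, take a memoryless protocol and any $p\in(0,1)$, and define $f$ by Eq.~(\ref{up}). It can be normalized and has a finite mean rate, since $p\lambda_kf_k\le\bar\alpha f_{k-1}$. With the coefficients (\ref{coef}), the $k$th term of the series (\ref{series}) equals $(\theta/p)(P_{k-1}-P_k)$, where $P_k=\prod_{l=j+1}^kd_l/(p+d_l)$. Here $P_j=1$, and $P_k\to0$ because $d_l\to0$. The series telescopes, so Eq.~(\ref{down}) holds too. Together the two equations give $f=f^p$, and summing Eq.~(\ref{down}) shows that the mean rate is $\theta/p$. Sufficiency in (I) will now follow as the one-link case of the network result.

Let every source of a network be memoryless, each with its own protocol. We look for numbers $\rho_i\in(0,1]$, to be interpreted as the probabilities that the buffers are not full. Put $p_s=1-\prod_{i\in s}\rho_i$, and let $w_{si}$ be the product of $\rho_j$ over the links preceding $i$ on path $s$. We require that all $p_s>0$ and that
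\begin{align}\label{fix}
\rho_i&=\min\Bigl(1,\frac{r_i}{z_i}\Bigr),& z_i&\equiv\sum_{s\ni i}\frac{\theta_s}{p_s}\,w_{si}\,.
\end{align}
These equations combine the $1/p$ response familiar from fluid models of rate control \cite{KMT} with the proportional thinning used in fluid models of packet dropping \cite{BFP}. Here they turn out to be exact.

(II) \emph{For memoryless sources on any network, Eqs.~(\ref{fix}) have exactly one solution. With deep buffers a stationary distribution exists if and only if all $\rho_i<1$, and it is then}
\begin{equation}\label{product}
\pi(y,k)=\prod_{i:\,\rho_i<1}(1-\rho_i)\rho_i^{y_i}\;\prod_sf_s^{p_s}(k_s)\,.
\end{equation}
\emph{With finite buffers a stationary distribution always exists. As $\min_ic_i\to\infty$ with the other parameters fixed, the $y_i$ with $\rho_i=1$ tend to infinity in probability, and the joint law of all the remaining variables tends to (\ref{product}).}

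For existence of a solution, replace $p_s$ by $\max(p_s,\epsilon)$ in $z_i$. The map $\rho_i\mapsto r_i/\max(r_i,z_i)$ is then continuous on the closed unit cube. By Brouwer's theorem it has a fixed point, necessarily with all $\rho_i>0$. If $p_s<\epsilon$ there, the first link $i$ of path $s$ has $z_i\ge\theta_s/\epsilon$, so that $p_s\ge1-\rho_i\ge1-r_i\epsilon/\theta_s$. For small $\epsilon$ this is a contradiction, so the fixed point solves Eqs.~(\ref{fix}).

For uniqueness, put $u_i=-\ln\rho_i$ and let $o_i(u)=\rho_iz_i$ be the admitted load. The vector $u$ ranges over the convex set where $u\ge0$ and its sum along every path is positive. In these variables Eqs.~(\ref{fix}) read $o(u)\le r$ and $u\cdot[r-o(u)]=0$. We claim that on this set
\begin{equation}\label{mono}
(u'-u)\cdot[o(u')-o(u)]<0\quad\text{for }u'\ne u\,.
\end{equation}
Number the links of one path $1,\dots,a$ and let $v_i=\rho_1\cdots\rho_i$. This path contributes $mv_i$ to $o_i$, where $m=\theta/(1-v_a)$. The derivative of that contribution in a direction $\xi$ is $-mv_iZ_i$, where
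\begin{equation*}
Z_i=\sum_{j=1}^i\xi_j+\frac{v_a}{1-v_a}\sum_{j=1}^a\xi_j\,,\qquad 0\le i\le a\,.
\end{equation*}
We have $2\xi_iZ_i=\xi_i^2+Z_i^2-Z_{i-1}^2$ and $Z_0=v_aZ_a$. Summation by parts gives
\begin{multline*}
2\sum_{i=1}^av_i\xi_iZ_i=\sum_{i=1}^av_i\xi_i^2+\sum_{i=1}^{a-1}(v_i-v_{i+1})Z_i^2\\
+v_a(1-v_1v_a)Z_a^2\,.
\end{multline*}
All terms are nonnegative, and every link lies on some path. Hence the derivative of $\xi\cdot o$ in the direction $\xi\ne0$ is negative. Integrating along the segment from $u$ to $u'$ proves Eq.~(\ref{mono}).

If $u\cdot[r-o(u)]=0$ and $u'\cdot[r-o(u')]=0$, then Eq.~(\ref{mono}) can be rewritten as
\begin{equation}\label{cross}
u'\cdot[r-o(u)]+u\cdot[r-o(u')]<0\quad\text{for }u'\ne u\,.
\end{equation}
For two solutions of Eqs.~(\ref{fix}) both terms would be nonnegative, so the solution is unique.

With deep buffers, consider the measure $\mu(y,k)=\prod_i\rho_i^{y_i}\prod_sf_s^{p_s}(k_s)$. Write $\alpha_s$ and $\lambda_s$ for the rates of source $s$ at its current level. The exit rate from a state is $\sum_ir_i+\sum_s(\alpha_s+\lambda_s)$. The flux into the state, divided by $\mu(y,k)$, is
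\begin{multline*}
\sum_i\frac{r_i}{\rho_i}\mathbf 1_{y_i>0}+\sum_s(\alpha_s-\theta_s+p_s\lambda_s)\\
+\sum_s(1-p_s)\lambda_s+\sum_iz_i\mathbf 1_{y_i=0}\,.
\end{multline*}
The first three sums come from service, from climbs [by Eq.~(\ref{up})], and from delivered packets. The last comes from packets dropped at link $i$: the places taken upstream supply the factor $w_{si}$, and Eq.~(\ref{down}) supplies $\theta_s/p_s$.

By Eqs.~(\ref{fix}), $r_i(1/\rho_i-1)=z_i(1-\rho_i)$. These quantities add up to $\sum_s\theta_s$, because $\sum_{i\in s}w_{si}(1-\rho_i)=p_s$. Therefore
\begin{equation}\label{sub}
\mu Q=-\mu\sum_{i:\,\rho_i=1}(r_i-z_i)\mathbf 1_{y_i=0}\le0\,.
\end{equation}
If all $\rho_i<1$, then $\mu$ is summable and $\mu Q=0$, which gives Eq.~(\ref{product}). Otherwise $\mu$ has infinite mass and $\mu Q\le0$, so there is no stationary distribution. For one source and one link the solution is $\rho=r/(r+\theta)$, which completes the proof of (I).

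With finite buffers the network has to find for itself which links are the bottlenecks. Every packet, delivered or dropped, lowers $V=\sum_iy_i+\sum_sk_s$ by at least one. Thus $QV\le C-\sum_s\lambda_s$ with $C=\sum_ir_i+\sum_s\bar\alpha_s$. A stationary distribution therefore exists, and $\langle\sum_s\lambda_s\rangle\le C$ for all buffer sizes. Since $\lambda_k\to\infty$, the levels are tight. If we allow the value $y_i=\infty$, any sequence of stationary laws with $\min_ic_i\to\infty$ has a weakly convergent subsequence. It remains to identify its limit.

That limit is stationary for the dynamics in which a link with $y_i=\infty$ stays there and admits every packet, while the other links are deep. Indeed, realize the initial states so that they converge almost surely, and drive all systems by the same Poisson clocks. The limiting system has finitely many events in a fixed time. Far enough along the sequence, these events can neither fill a buffer whose $y_i$ diverges nor empty one whose $y_i$ converges to a finite value. So the states at that time converge as well.

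The set $B$ of links with finite $y_i$ is conserved by this dynamics. The limit is thus a mixture, with weights $\omega_B$, of stationary laws of the deep networks formed by the links of $B$. If $\omega_B>0$, every path meets $B$, since otherwise its source would climb forever. By the deep-buffer result, the component with set $B$ is a product law with parameters $u_i^B>0$ for $i\in B$. Setting $u_i^B=0$ outside $B$, we have $u^B\cdot[r-o(u^B)]=0$. In this component, the mean rate of admission to any link $i$, in $B$ or not, is $o_i(u^B)$.

With finite buffers the mean rate of admission equals the mean rate of service, so it is at most $r_i$. The admission rate is a nonnegative continuous function of the state, and Fatou's lemma gives $\sum_B\omega_Bo(u^B)\le r$. For the solution $u$ of Eqs.~(\ref{fix}) it follows that
\begin{equation*}
\sum_B\omega_B\bigl\{u^B\cdot[r-o(u)]+u\cdot[r-o(u^B)]\bigr\}\ge0\,.
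\end{equation*}
The expression in braces vanishes if $u^B=u$ and is negative otherwise, by Eq.~(\ref{cross}). Hence only $u^B=u$ carries weight, which completes the proof of (II).

The product law shows that feedback generates a criticality width of its own. Take sources with unit back-off and $\lambda_k=\beta k$. By Eq.~(\ref{up}) their levels are Poisson distributed. Under the law (\ref{product}), the load $\sum_{s\ni i}w_{si}\lambda_s$ offered to link $i$ has mean $z_i$ and variance between $\beta z_i(1-\max_sp_s)$ and $\beta z_i$. At small losses its relative width is thus $\gamma_i\simeq\sqrt{\beta/z_i}$. Unlike the quenched width $\gamma$ assumed in Ref.~\cite{SYCL}, it decreases with the load of the link.

Immunity does not come from suppressing the intermittency. Take one such source on a deep link. It has mean rate $m=r+\theta$, mean loss $p=\theta/m$ and width $\gamma=\sqrt{\beta/m}$. Let $L$ be the number of losses during a time $T$ in the stationary state, and put $\varphi_0=(rT)^{-1/2}$.

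(III) \emph{For this source, in the mesoscopic limit where $\varphi_0$, $p/\varphi_0$ and $\gamma/\varphi_0$ all tend to zero,}
\begin{equation}\label{pairs}
\frac{\langle L(L-1)\rangle}{\langle L\rangle^2}=\frac{8}{3\sqrt\pi}\,\frac{\varphi_0}{p}\,[1+o(1)]\to\infty\,.
\end{equation}

Indeed, losses occur at mean rate $\theta$. By Eq.~(\ref{down}), a loss leaves the system at $y=0$ with the level distributed as $f^p$. Let $J(t)$ be the mean number of further losses within time $t$ from this state, so that $\langle L(L-1)\rangle=2\theta\int_0^TJ\,\mathrm dt$. Starting from $y=0$, the number of losses is the running maximum of packets sent minus packets served. If the sending rate were exactly $r$, its mean would be that of the maximum of a symmetric random walk, $J_0(t)\simeq2\sqrt{rt/\pi}$ for $rt\to\infty$.

Couple the two packet streams so that they disagree at rate $|\lambda-r|$. The two maxima differ by at most the number of disagreements. Initially $\langle|\lambda-r|\rangle\le\gamma m+\theta$, and each climb or loss changes $\lambda$ by $\beta$. Hence, for $t\le T$,
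\begin{equation*}
|J(t)-J_0(t)|\le(\gamma m+\theta)T+\beta T\,[\theta T+J(t)]\,.
\end{equation*}
In our limit $(\gamma m+\theta)T=o(1/\varphi_0)$ and $\beta T\simeq(\gamma/\varphi_0)^2\to0$. Thus $J=J_0+o(1/\varphi_0)$ uniformly on $[0,T]$, and $\int_0^TJ\,\mathrm dt\simeq4T/(3\sqrt\pi\varphi_0)$. With $\langle L\rangle=\theta T\simeq p/\varphi_0^2$ this gives Eq.~(\ref{pairs}). Pairs of losses are enhanced without bound, as in Ref.~\cite{SYCL}, yet the distribution of the sending rate carries no trace of it.

We now turn to an idealized TCP, with $\lambda_k=k$, $\alpha_k=1$ and the back-off $k\to\lfloor k/2\rfloor$ at every loss. It violates the rule (\ref{rule}), and we can measure the consequence. Let it feed a deep link of capacity $r=W$, where $W$ is a power of two. Let $F(K)$ be the stationary probability that $k<K$, and let $F^p(K)$ be the same probability under independent losses with the same mean loss $p$.

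(IV) \emph{This closed loop has a stationary distribution, and uniformly in $W$ and $1\le n<\log_2W$,}
\begin{equation}\label{collapse}
\begin{aligned}
F(2^{-n}W)&=2^{-n^2/2+O(n)}\,,\\
F^p(2^{-n}W)&\le2^{-n^2+O(n)}\,.
\end{aligned}
\end{equation}

For existence, take $V=y+(k-W-1)^2/2$. Then $QV=-1/2$ for $y>0$, and $QV\to-\infty$ as $k\to\infty$ at $y=0$, so Foster's criterion applies. Let $\nu_k=k\pi(0,k)$ be the rate of losses at level $k$, and put $N(K)=\sum_{k<K}\nu_k$. Flux balance for the set $\{k\le j\}$ gives
\begin{equation}\label{cut}
f_j=\sum_{j<k\le2j+1}\nu_k\,.
\end{equation}
Summing over all $j$ yields $\sum_k\lceil k/2\rceil\nu_k=1$. Summing over $j<K$, for even $K$, yields
\begin{equation}\label{FN}
\tfrac14KH(K/2)\le F(K)\le KN(2K)\,,
\end{equation}
where $H(K)\equiv N(2K)-N(K)$.

Two recursions control the losses at low levels:
\begin{align}
N(K)&\le(K/W)\,N(2K)\,,\qquad K\le W\,,\label{recU}\\
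H(K)&\ge\tfrac13\min(1,K/W)\,H(2K)\,.\label{recL}
\end{align}
To obtain the first, take $\psi=(K/W)^y\mathbf 1_{k<K}$. Climbs cannot increase $\psi$. For $k<K$ and $y>0$ we have $Q\psi\le(W-K)(k/K-1)\psi\le0$. For $k<K$ and $y=0$ we have $Q\psi\le K-W\le-k(W/K-1)$. For $K\le k<2K$ and $y=0$ we have $Q\psi=k$, and $Q\psi=0$ elsewhere. Thus
\begin{equation*}
0=\langle Q\psi\rangle\le-(W/K-1)N(K)+H(K)\,,
\end{equation*}
which is Eq.~(\ref{recU}). For the second, balance at the state $(0,k)$ gives $(W+k+1)\nu_k\ge k(\nu_{2k}+\nu_{2k+1})$. Dividing by $W+k+1$ and summing over $K\le k<2K$ gives Eq.~(\ref{recL}).

By Eq.~(\ref{recU}), at least half of all losses occur at $k\ge W/2$. The identity $\sum_k\lceil k/2\rceil\nu_k=1$ then gives $N(\infty)\le8/W$. Iterating Eq.~(\ref{recU}), we find for $K=2^{-n}W$ and $1\le n\le\log_2W$ that
\begin{equation}\label{Nbound}
N(2K)\le(8/W)\,2^{-n(n-1)/2}\,.
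\end{equation}
By Eq.~(\ref{FN}), $F(2^{-n}W)\le8\cdot2^{-n(n+1)/2}$, the required upper bound.

For the lower bound, note that packets are admitted at mean rate $W$, so that $\langle k\rangle=W+N(\infty)\le2W$. Hence $F(4W)\ge1/2$, and Eq.~(\ref{FN}) gives $N(8W)\ge1/(8W)$. Since $N(W/2)\le N(8W)/2$,
\begin{equation*}
H(W/2)+H(W)+H(2W)+H(4W)\ge\frac1{16W}\,.
\end{equation*}
By Eq.~(\ref{recL}) the left side is at most $79H(W/2)$. Applying Eq.~(\ref{recL}) another $n$ times gives $H(2^{-n-1}W)\ge2^{-n^2/2-O(n)}/W$. The lower bound on $F$ now follows from Eq.~(\ref{FN}).

It remains to bound $F^p$. The mean loss is $p=\pi(0,0)+\sum_{k\ge1}\nu_k/k$, with $\pi(0,0)=\nu_1/(W+1)$. Levels $k\ge W$ contribute at most $8/W^2$. The block $K\le k<2K$ contributes at most $N(2K)/K$, so Eq.~(\ref{Nbound}) gives $p=O(W^{-2})$. Under independent losses Eq.~(\ref{cut}) holds with $\nu_k=pkf_k^p$, whence $F^p(K)\le2pK^2F^p(2K)$. Iteration gives $F^p(2^{-n}W)\le(2pW^2)^n2^{-n(n+1)}$, which completes the proof of (IV). To leading order in the exponent, a deep collapse of the rate is at least as likely as the \emph{square root} of what independent losses would predict.

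Little in these arguments is specific to the Internet. They apply to any system in which agents draw at Poisson times on a sequence of randomly replenished stocks, and lower their demand when a stock is exhausted. Two restrictions should be kept in mind. Immunity concerns the stationary distribution at a single time, and Eq.~(\ref{pairs}) shows that temporal correlations survive. Also, the feedback here is instantaneous, whereas real TCP learns of a loss one round trip later and reacts at most once per cycle. Our results do not cover that case, and we do not know which protocols remain immune in the presence of delay.

\end{document}
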